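# Blind identification of a transfer function in a dynamic network is undecidable, even with one hidden node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical criteria can recover one transfer function of a linear network from the power spectral density of its measured nodes, with no bound on the order of the network. These criteria are only sufficient, and in a feedback loop they may leave two candidates. This article shows that they cannot be completed. We construct a fixed graph with feedback and one hidden node, together with a computable sequence of moving-average spectra. In every compatible causal and stable network the target transfer function is 0 or 1. The value 0 always occurs, and it is undecidable whether the value 1 occurs. On a second such graph, no algorithm with a computable time bound finds the transfer function whenever the spectrum determines it. The same holds for acyclic causal networks with two hidden nodes. These results persist if irrational causal filters with absolutely summable impulse responses are admitted. For rational networks that need not be causal, one hidden node suffices without feedback and none is needed with feedback. The numbers of hidden nodes are minimal, except possibly in the acyclic causal case. All results concern exactly given spectra, rather than generic identifiability.

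## Introduction

For many networked systems, the only available data are recordings of normal operation. The driving signals are unknown, some nodes cannot be measured, and the prior knowledge is a list of links that may exist. Materassi and Salapaka [1, Problem 2] formulated the resulting task for linear networks: given such a graph and the spectrum of the measured nodes, determine the transfer function on one edge. No bound on the order of the network is assumed. Their single door criterion reads the transfer function off a Wiener filter. Their revolving door criterion treats an edge in a feedback loop and produces a quadratic equation, and they remark that causality can sometimes exclude one of its roots.

This article asks how far these results can be extended. One might hope for a longer list of criteria that recovers the transfer function whenever the data determine it. More modestly, one might hope for a general rule that tells which roots of a given quadratic belong to actual networks. We prove that no algorithm accomplishes either task. The table gives the least number of hidden nodes for which identifiability from a given spectrum is undecidable.

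| Rational networks | Acyclic graphs | Arbitrary graphs |
|---|---|---|
| causal and causally well-posed | 1 or 2 (Theorem 14) | 1 (Theorem 13) |
| well-posed, not necessarily causal | 1 (Theorem 16) | 0 (Theorem 17) |

In each case the graph can be fixed, the hidden nodes have no parents, and the target is known to be 0 or 1. In the causal cases the difficulty does not come from assuming rationality, because causality and stability force the relevant filters to be rational.

Most earlier work gives positive results. Hayden, Yuan and Gonçalves [2] show that fully measured, strictly causal, minimum-phase networks with independent inputs are determined by their spectrum. Conditions for identifiability of networks and of single modules appear in [3], [4], and graphical conditions for multi-input single-output identification from observational data appear in [5]. Hansson, Galvão da Mata and Andersen [6] use Gröbner bases to decide generic local identifiability with measured inputs. They point out that an algebraic solution must still be checked for rationality, properness and stability. In the blind setting studied here, the existence of a solution that passes these checks is undecidable.

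The closest lower bound that we know is due to Dörfler, van der Zander, Bläser and Liśkiewicz [7]. For static linear models, they prove that uniqueness of the parameters given the covariance matrix is $\forall\mathbb R$-hard and can be decided in polynomial space. Their graphs, and the number of confounded pairs, grow with the instance. In control theory, Blondel and Gevers [8] proved that simultaneous stabilization is "rationally undecidable". That result excludes tests built from arithmetic and sign conditions, but does not exclude algorithms.

The source of undecidability here is Denef's work on equations in rational functions [9]. Programming equations into second-order statistics, and planting one known solution, follow [7]. Shrinking unknowns to a small range and trading products for reciprocals are familiar from [11], and arithmetic with harmonic quadruples goes back to von Staudt. The new work is to carry arbitrary equations through at most two scalar hidden signals while keeping the noise spectra positive and, where required, the network causal and stable.

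Section I collects two tools, and Sections II and III define the models and the problem. Section IV develops the networks used in all four constructions. Sections V and VI treat the causal and non-causal cases. The number-theoretic argument is in the Appendix.

## Notation and basic definitions

- $\mathbb T$: the unit circle.
- $A^*(z)=A(1/z)^T$ and $A^{-*}=(A^*)^{-1}$. We write $A\succ0$ if $A$ is positive definite everywhere on $\mathbb T$.
- $\mathcal F$: real-rational functions without poles on $\mathbb T$. Zeros are unrestricted.
- $\mathcal W\supset\mathcal F$: real series $\sum_{k\in\mathbb Z} f_kz^{-k}$ with finite norm $\sum|f_k|$.
- $\mathcal F^+,\mathcal W^+$: the causal elements of $\mathcal F,\mathcal W$. If $f,f^*\in\mathcal W^+$, then $f$ is constant.
- $\Phi_{ab}$: the cross-spectrum of $a$ and $b$, with $\Phi_a=\Phi_{aa}$.
- $Q_{JK}$: the submatrix with rows $J$ and columns $K$.
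- $\operatorname{diag}(L)$: the diagonal part of $L$.
- r.e.: recursively enumerable.

## I. Preliminaries

### A. Spectral factorization

**Proposition 1.** Let $S=S^*\succ0$ be a matrix over $\mathcal W$. There is a unique factorization $S=\Gamma\Gamma^*$ with $\Gamma,\Gamma^{-1}$ over $\mathcal W^+$ and $\Gamma(\infty)$ symmetric positive definite. If $S$ is rational, so is $\Gamma$, and its McMillan degree is at most that of $S$. Moreover, $\Gamma\to I$ in $\mathcal W$ as $S\to I$ in $\mathcal W$.

*Proof.* The first two statements are classical [12], [13]. For the last, write $S=I+E$ and let $\Pi$ keep the strictly causal part of a series. For small $E$, the equation $Y=I-\Pi(YE)$ has a solution close to $I$, by contraction. Then $YS$ is anticausal. So $YSY^*$ is anticausal and self-adjoint, hence a constant $\Lambda$ close to $I$. Thus $\Gamma=Y^{-1}\Lambda^{1/2}$. ∎

We call $\Gamma$ the *spectral factor* of $S$.

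### B. Equations in rational functions

**Definition 2 (Elementary systems).** An *elementary system* in $x_1,\dots,x_p\in\mathbb R(\tau)$ consists of finitely many linear equations

$$x_a=\kappa\quad(\kappa\in\mathbb Q+\mathbb Q\tau),\qquad x_a+x_b=x_c,$$

and quadratic equations

$$(2+x_a)^2=4+x_b. \tag{1}$$

Every unknown must occur in a quadratic equation. A solution is *small* if $|x_a(\tau)|\le1/4$ for all $a$ and all complex $|\tau|\le1$.

**Lemma 3.** Let $S_0,S_1$ be r.e. sets of positive integers. There are a rational number $\delta>0$ and elementary systems $\Sigma_\nu$, $\nu\ge1$, which differ only in one constant $\kappa=\delta/\nu$, such that:

1. Every solution of $\Sigma_\nu$ in $\mathbb R(\tau)$ has $x_1=\delta\beta$ for some $\beta\in\{0,1\}$ with $\nu\in S_\beta$.
2. If $\nu\in S_\beta$, then $\Sigma_\nu$ has a small solution with $x_1=\delta\beta$.

*Proof.* See the Appendix. ∎

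We substitute $\tau=z^{-1}/2$, so that $\mathbb R(\tau)=\mathbb R(z)$, everywhere except in Theorem 16.

## II. Network models and their graphs

We use the Linear Dynamic Influence Models of [1], with scalar nodes and no self-loops.

**Definition 4 (Classes of networks).** A *network on a directed graph $G$* is a relation $y=Qy+e$ between stationary processes. The spectrum $\Phi_e\succ0$ is diagonal, and $Q_{ji}=0$ unless $G$ has the edge $y_i\to y_j$. The entries of $Q$ are called *modules*. We consider three classes.

- $\mathcal R$ (rational and well-posed): $Q$, $\Phi_e$ and the inverses of all principal submatrices of $I-Q$ are over $\mathcal F$.
- $\mathcal C$ (rational, causal and causally well-posed): in addition, $Q$ and these inverses are over $\mathcal F^+$.
- $\mathcal S$ (causal and stable, possibly irrational): $Q$ and $(I-Q)^{-1}$ are over $\mathcal W^+$, and $\Phi_e$ is over $\mathcal W$.

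The first two classes come from [1], and $\mathcal C\subseteq\mathcal R\cap\mathcal S$. As in [1], an edge of $G$ may carry a null module.

## III. Problem formulation: compatible values of a transfer function

**Problem 1.** Fix a class, a graph, a set of measured nodes, and an edge $y_i\to y_j$ between measured nodes. A network in the class is *compatible* with $\Phi$ if its measured nodes have spectrum $\Phi$. Given $\Phi$, determine the set $\operatorname{Val}(\Phi)$ of values that $Q_{ji}$ takes in compatible networks.

We say that $Q_{ji}$ is *identifiable from* $\Phi$ if $\operatorname{Val}(\Phi)$ has exactly one element. Unmeasured nodes are called *hidden*.

**Definition 5 (Universality).** A family of graphs with designated hidden nodes is *universal* for a class if the following holds. For all r.e. sets $S_0,S_1$ of positive integers, there are a graph in the family, an edge, and a computable sequence of spectra $\Phi_\nu\succ0$ with

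$$\operatorname{Val}(\Phi_\nu)=\{\beta\in\{0,1\}:\nu\in S_\beta\}\qquad(\nu\ge1).$$

The entries of $\Phi_\nu$ must be combinations of $z^{-2},\dots,z^2$ with coefficients in $\mathbb Q$.

The *order* of a rational network is the largest degree of an entry of $Q$ or $\Phi_e$. Networks of bounded order are described by first-order conditions on finitely many real coefficients. Compatibility and uniqueness among them are therefore decidable by Tarski's theorem [14].

**Proposition 6 (Consequences of universality).** Consider a universal family.

1. For one of its graphs and a computable sequence of spectra with $\{0\}\subseteq\operatorname{Val}(\Phi_\nu)\subseteq\{0,1\}$, it is undecidable whether $Q_{ji}$ is identifiable from $\Phi_\nu$.
2. For another graph and sequence, let $D$ be the set of $\nu$ for which $Q_{ji}$ is identifiable. Then:
   - every algorithm that always terminates fails to return $Q_{ji}$ for infinitely many $\nu\in D$;
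   - no algorithm returns $Q_{ji}$ for all $\nu\in D$ within a computable time bound;
   - in the classes $\mathcal R$ and $\mathcal C$, the least order of a compatible network has no computable bound on $D$.

*Proof.* For 1, let $S_0$ contain all positive integers and let $S_1$ be r.e. but not decidable.

For 2, take disjoint r.e. sets $S_0,S_1$ that no decidable set separates [15], so that $D=S_0\cup S_1$. A terminating algorithm with finitely many failures would separate them after a finite correction. An algorithm with a computable time bound could be stopped at that bound, and would then always terminate. Given a computable bound on the order, Tarski's theorem would decide whether a compatible network within the bound has $Q_{ji}=1$. This would again separate the sets. ∎

The next observation supplies the decidable side of the table. It combines the Wiener filtering argument of [1] with the factorization argument of [2].

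**Proposition 7.** Suppose that all nodes are measured and that $\Phi\succ0$ has entries in $\mathbb Q(z)\cap\mathcal F$. Identifiability is decidable in $\mathcal C$ for all graphs, and in $\mathcal R$ for acyclic graphs.

*Proof.* In $\mathcal C$, let $P$ be the spectral factor of $\Phi_e$ and put $L=P^{-1}(I-Q)$. Then $L^{-1}$ is the spectral factor of $\Phi$ times a constant orthogonal matrix, so the degree of $L$ is at most that of $\Phi$. Since $I-Q=\operatorname{diag}(L)^{-1}L$ and $P=\operatorname{diag}(L)^{-1}$, the order has a computable bound.

On an acyclic graph, each row of $Q$ must be the Wiener filter that estimates a node from its parents. It remains to check whether $(I-Q)\Phi(I-Q)^*$ is diagonal. ∎

## IV. Core networks and their manipulation

All four constructions start from a network whose measured nodes are white and uncorrelated.

**Definition 8 (Core networks).** A *core graph* has $r\ge0$ hidden nodes without parents, collected in a vector $h$, and measured nodes $y_k$ partitioned into an ordered list of *blocks*. The parents of $y_k$ are the hidden nodes, the nodes of earlier blocks, and the other nodes of its own block. A *core network* is a network on a core graph with $\Phi_y=I$.

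From now on $Q$ denotes the modules among the $y_k$, and $w_k$ is the row of modules from $h$ to $y_k$. We write $l<K$ if node $l$ lies in a block before $K$, and define

$$u_k=\Phi_{y_kh},\qquad M_K=I-Q_{KK},\qquad R_K=\Phi_h-\sum_{l<K}u_l^*u_l .$$

The matrices $u_K,w_K$ stack the rows $u_k,w_k$ for $k\in K$. For a block $\{k\}$ we write $R_k$, and $M_{\{k\}}=1$. If all blocks are singletons, the graph is acyclic.

**Lemma 9 (Parametrization).** In a core network, $R_K\succ0$ for every block $K$, and

$$Q_{Kl}=-w_Ku_l^*\quad(l<K),\qquad M_Ku_K=w_KR_K, \tag{2}$$

$$\Phi_{e_K}=M_K\,(I-u_KR_K^{-1}u_K^*)\,M_K^* . \tag{3}$$

Conversely, let $\Phi_h$, $u_k$ and $M_K$ be given over $\mathcal F$. Assume that:

- $\Phi_h$ is diagonal and $\Phi_h-\sum_ku_k^*u_k\succ0$;
- each $M_K$ has unit diagonal and principal submatrices invertible on $\mathbb T$;
- the right side of (3) is diagonal.

Then (2) and (3) define a core network in $\mathcal R$. It belongs to $\mathcal C$ if $Q$, the $w_k$ and the inverses of those principal submatrices are causal.

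*Proof.* The network equation for a block is

$$M_Ky_K=\sum_{l<K}Q_{Kl}y_l+w_Kh+e_K,$$

where $e_K$ is uncorrelated with $h$ and the earlier nodes. Taking the cross-spectrum with $y_l$ gives the first identity in (2). Hence

$$M_Ky_K=w_Kh_K+e_K,\qquad h_K=h-\sum_{l<K}u_l^*y_l .$$

The process $h_K$ has spectrum $R_K$, which is a Schur complement in a positive definite spectrum. Taking the cross-spectrum with $h_K$ gives the second identity. Therefore $e_K=M_K(y_K-u_KR_K^{-1}h_K)$, which gives (3).

Conversely, the assumptions make the proposed joint spectrum of $(h,y)$ positive definite. Take a process with this spectrum and define $e_K$ by the last formula. It is uncorrelated with $h_K$ and the earlier nodes, hence with $h$ and the earlier noises. Its spectrum is (3). Well-posedness follows from the block triangular structure. ∎

**Remark 10 (All-pass factors).** For any finite subset of $\mathcal F$, there is $\theta\in\mathcal F^+$ with $\theta\theta^*=1$ that multiplies all its members into $\mathcal F^+$. It suffices to cancel their poles outside $\mathbb T$, including those at infinity. Suppose each $u_K$ is multiplied by a scalar all-pass $\theta_K$. Then $R_K$ and (3) are unchanged, $w_K$ is multiplied by $\theta_K$, and $Q_{KJ}$ is multiplied by $\theta_K\theta_J^*$.

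A *row constraint* is an affine equation in one row of $Q$, with coefficients in $\mathbb Q+\mathbb Q\tau$. Since $Q_{kk}=0$, it can be written as $[(I-Q)c]_k=0$ for a vector $c$. A *readout* is an expression $[(I-Q)c]_k$ of the same kind. Both can be implemented by adding measured nodes.

**Lemma 11 (Enforcing row constraints).** Fix a core graph, a readout $(k_0,c_0)$ and row constraints $(k_s,c_s)$, $1\le s\le m$. Add measured nodes $v_0,\dots,v_m$ without parents. Add all edges $v_s\to y_k$, except $v_s\to y_{k_s}$ for $s\ge1$. With $C=(c_0,\dots,c_m)$, prescribe the spectrum of $(y,v)$ to be

$$\Phi=\begin{pmatrix}I+CC^*&C\\C^*&I\end{pmatrix}\succ0 .$$

Then the compatible values of the module on $v_0\to y_{k_0}$ are exactly the readouts of the core networks that satisfy the constraints. This holds in $\mathcal R$, and also in $\mathcal C$ and $\mathcal S$ when $C$ is causal.

*Proof.* Write a compatible network as $y=Qy+Bv+wh+e$. Since $v$ is uncorrelated with $h$ and $e$, taking the cross-spectrum with $v$ gives $B=(I-Q)C$. The missing edges are therefore the row constraints, and the target is the readout. The process $\tilde y=y-Cv$ has spectrum $I$ and satisfies $\tilde y=Q\tilde y+wh+e$.

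Conversely, given a core network with output $\tilde y$, take an independent white $v$ and put $y=\tilde y+Cv$ and $B=(I-Q)C$. Both operations preserve the class. ∎

**Example 1.** To require $Q_{32}=z^{-1}Q_{31}+\frac12$ in a core with three measured nodes, add a node with edges to $y_1$ and $y_2$ only, and take $c=(-z^{-1},1,\frac12)^T$.

Lemma 11 adds neither loops nor hidden nodes. Together with Lemma 3, it reduces universality to finding a core graph, constraints and a readout with two properties.

- **Soundness.** Every core network that satisfies the constraints yields a solution of $\Sigma_\nu$ in $\mathbb R(\tau)$, and its readout is $x_1/\delta$.
- **Realization.** Every small solution of $\Sigma_\nu$ arises in this way.

In each construction below, $\nu$ enters only through the coefficient $\delta/\nu$ in the constraints. The graph is thus independent of $\nu$.

To prove soundness in $\mathcal S$, we need to deduce rationality from causality.

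**Lemma 12 (Automatic rationality).** Consider a core network in $\mathcal S$ with $r\ge1$. Let $J_0,J_1$ be sets of $r$ nodes, with $J_0$ in blocks before those of $J_1$. Suppose that $Q_{J_1J_0}$ is invertible on $\mathbb T$. Then there is an $r\times r$ matrix $T$, invertible over $\mathcal W$, such that $M_K$, $w_KT$ and $T^{-1}u_K^*$ are rational for every block $K$ strictly between $J_0$ and $J_1$.

*Proof.* Let $\mathcal M\supset\mathcal F$ be the ring of quotients $f/g$ with $f,g\in\mathcal W^+$ and $g$ free of zeros on $\mathbb T$. If $f,f^*\in\mathcal M$, then $f$ extends meromorphically to both sides of $\mathbb T$, continuously up to $\mathbb T$. By Morera's theorem it is meromorphic on the sphere, hence rational.

By (2), $A=u_{J_0}^*$ is invertible on $\mathbb T$, and so over $\mathcal W$ by Wiener's lemma. Let $K_1$ be the first block in question. Let $\Gamma$ be the spectral factor of $A^{-1}R_{K_1}A^{-*}$, and put

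$$T=A\Gamma,\qquad \tilde u_K=u_KT^{-*},\qquad \tilde R_K=T^{-1}R_KT^{-*}.$$

Then $\tilde R_{K_1}=I$. By (2), the matrices

$$w_KT=-Q_{KJ_0}\Gamma,\qquad \tilde u_K^*=\Gamma^{-1}Q_{J_1J_0}^{-1}Q_{J_1K}$$

are over $\mathcal M$. Suppose that $\tilde R_K$ is rational. Then $\tilde u_K=M_K^{-1}(w_KT)\tilde R_K$ is also over $\mathcal M$, so it is rational. The next block has the rational matrix $\tilde R_K-\tilde u_K^*\tilde u_K$. By induction, all $\tilde R_K$ and $\tilde u_K$ are rational.

Finally, let $P$ be the spectral factor of $\Phi_{e_K}$ and put $L=P^{-1}M_K$. Both $L$ and $L^{-1}$ are over $\mathcal W^+$. By (3), $L^{-*}=L(I-\tilde u_K\tilde R_K^{-1}\tilde u_K^*)$ is over $\mathcal M$, so $L$ is rational. Hence so are $M_K=\operatorname{diag}(L)^{-1}L$ and $w_KT=M_K\tilde u_K\tilde R_K^{-1}$. ∎

## V. Identification in causal networks

### A. One hidden node

The construction uses two blocks with feedback. The first stores the unknowns, and the second stores reciprocals of affine forms in them. Causality turns linear relations among the cross-spectra of the second block into linear relations among these reciprocals.

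**Theorem 13.** Graphs with one hidden node are universal for $\mathcal C$ and for $\mathcal S$.

*Proof.* To each equation (1), attach the three forms

$$-(1+x_a),\qquad 3+x_a,\qquad \tfrac12(3+x_b). \tag{4}$$

When none of them vanishes, (1) holds exactly when their reciprocals sum to zero.

*Construction.* Take $r=1$ and the blocks

$$K_0=\{0,\dots,p\},\quad\{o\},\quad K,\quad\{n-1\},\quad\{n\}.$$

For the $j$-th quadratic equation, $K$ contains a set $D_j$ of three nodes, one for each form in (4), and a partner $k'$ for each $k\in D_j$. Write the form of node $k$ as $\ell_k(x)=\sum_{l=0}^p\lambda_{kl}x_l$, with $x_0=1$.

Let $c_j,d_k\in\mathbb R^K$ be the indicator vectors of $D_j$ and $\{k'\}$, and let $\mathcal V$ be the set of all these vectors. Put $M=M_K$. For a rational number $\varepsilon>0$ chosen below, impose the following row constraints.

- **C1.** $Q_{o0}=-\varepsilon/2$, and the functions $x_l:=-2Q_{ol}/\varepsilon$ satisfy the linear equations of $\Sigma_\nu$.
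- **C2.** $Q_{n,n-1}=-1/2$, and $Q_{nK}c=0$ for $c\in\mathcal V$.
- **C3.** $Mc_j$ vanishes outside $D_j$ and its partners, and $Md_k$ vanishes outside $\{k,k'\}$. For $k\in D_j$,
$$(Mc_j)_k=(Md_k)_k,\qquad (Mc_j)_{k'}=-(Md_k)_{k'}.$$
- **C4.** For $k\in D_j$, $\ -\sum_l\lambda_{kl}Q_{kl}=\varepsilon^2(Mc_j)_k$.

The readout is $x_1/\delta$.

*Soundness in $\mathcal S$.* By C1 and (2), $u_0$ has no zeros on $\mathbb T$, and $x_l=u_l^*/u_0^*$. By C2, $w_n$ has no zeros on $\mathbb T$, and $u_K^*c=0$ for $c\in\mathcal V$.

Let $P$ be the diagonal spectral factor of $\Phi_{e_K}$. Put $L=P^{-1}M$ and $\tilde w=P^{-1}w_K$. By (3),

$$L^{-1}L^{-*}=I-u_Ku_K^*/R_K,$$

so $Lc=L^{-*}c$ for $c\in\mathcal V$. The left side is causal and the right side is anticausal. Hence $Lc$ is a constant real vector. For $c,c'\in\mathcal V$ we obtain

$$(Lc)^T(Lc')=c^Tc',\qquad (Lc)^T\tilde w=c^TL^{-1}\tilde w=c^Tu_K/R_K=0. \tag{5}$$

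The constraints C3 also hold with $L$ in place of $M$. Put $\alpha_k=(Ld_k)_k$ and $\alpha_k'=(Ld_k)_{k'}$. The first identity in (5), applied to $(d_k,d_k)$ and $(c_j,d_k)$, gives

$$\alpha_k^2+\alpha_k'^2=1,\qquad \alpha_k^2-\alpha_k'^2=0.$$

Thus $\alpha_k^2=1/2$. The second identity gives

$$\alpha_k\tilde w_k+\alpha_k'\tilde w_{k'}=0,\qquad \sum_{k\in D_j}(\alpha_k\tilde w_k-\alpha_k'\tilde w_{k'})=0.$$

Therefore $\sum_{k\in D_j}\alpha_k\tilde w_k=0$.

Constraint C4 reads $\tilde w_ku_0^*\ell_k(x)=\varepsilon^2\alpha_k$. So $\ell_k(x)$ has no zeros on $\mathbb T$, and $\sum_{k\in D_j}1/\ell_k(x)=0$. All equations of $\Sigma_\nu$ hold on $\mathbb T$.

It remains to prove rationality. Since $Q_{n0}=-w_nu_0^*$ has no zeros on $\mathbb T$, Lemma 12 shows that $M$ and $w_KT$ are rational. Dividing the constraints C4 for the first two forms in (4) shows that $(3+x_a)/(1+x_a)$ is rational. Hence $x_a$ and $x_b$ are rational. Every unknown occurs in some equation (1), so soundness follows.

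*Realization in $\mathcal C$.* Let $x$ be a small solution. Since $\tau=z^{-1}/2$, Cauchy's estimates show that $x_l$ and $1/\ell_k(x)$ belong to $\mathcal F^+$ and have $\mathcal W$-norm at most 3. Put

$$u_l=\varepsilon x_l^*\ \ (l\in K_0),\qquad u_o=1,\qquad \Phi_h=2+\varepsilon^2\sum_{l\in K_0}x_lx_l^* .$$

Then $R_o=2$, $w_o=1/2$ and $R_K=1$, and C1 holds.

Define a column $g$ indexed by $K$ by $g_k=\varepsilon/\ell_k(x)$ and $g_{k'}=0$. Let $\Gamma$ be the spectral factor of $I+gg^*$. For $c\in\mathcal V$ we have $g^*c=0$, so $\Gamma^*c=\Gamma^{-1}c$. This vector is both causal and anticausal, hence constant. Comparing constant terms gives $\Gamma(\infty)^2c=c$, and positive definiteness gives $\Gamma(\infty)c=c$. Consequently

$$\Gamma c=\Gamma^*c=c\qquad(c\in\mathcal V). \tag{6}$$

Let $U$ be the orthogonal matrix that acts on each pair $(k,k')$ as $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$. Set

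$$u_K=\Gamma^{-1}g,\qquad L=U\Gamma,\qquad M=\operatorname{diag}(L)^{-1}L .$$

Then $I-u_Ku_K^*=\Gamma^{-1}\Gamma^{-*}$, so (3) is diagonal, and $w_K=\operatorname{diag}(L)^{-1}Ug$. By (6), $u_K^*c=0$ and $Lc=Uc$ for $c\in\mathcal V$. This gives C3 and the second part of C2. After multiplication by $L_{kk}$, both sides of C4 equal $\varepsilon^2/\sqrt2$.

For the first block, let $L_0^{-1}$ be the spectral factor of $I-u_{K_0}u_{K_0}^*/\Phi_h$, and put $M_{K_0}=\operatorname{diag}(L_0)^{-1}L_0$. Again (3) is diagonal.

By Proposition 1, $L_0\to I$ and $L\to U$ in $\mathcal W^+$ as $\varepsilon\to0$, uniformly in $\nu$ and the small solution. All principal submatrices of $I$ and $U$ are invertible. We can therefore fix $\varepsilon$, independently of $\nu$, so that all principal submatrices of $L_0$ and $L$ have inverses over $\mathcal F^+$. The matrices $M_{K_0}$ and $M$ are then well defined and causal, and they have the same property.

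Finally, $R_{n-1}=1/(1+g^*g)\succ0$. Let $u_{n-1}=u_n$ be the spectral factor of $R_{n-1}/3$. Then $Q_{n,n-1}=-1/2$ and $\Phi_h-\sum_k u_k^*u_k=R_{n-1}/3\succ0$, so Lemma 9 applies.

All rows of $Q$ except the last two are already causal. By Remark 10, a common all-pass factor on $u_{n-1}$ and $u_n$ makes these two rows causal and preserves C2. A further common factor on all the $u_k$ makes the $w_k$ causal and leaves $Q$ unchanged. ∎

### B. Acyclic networks with two hidden nodes

The networks of Theorem 13 contain loops with direct feedthrough. A second hidden node makes feedback unnecessary. The unknowns are now stored as ratios of modules, which all-pass factors do not change.

**Theorem 14.** Acyclic graphs with two hidden nodes are universal for $\mathcal C$, $\mathcal S$ and $\mathcal R$, with the same graph and spectra for the three classes.

*Proof.* Write $H(\xi_1,\xi_2,\xi_3,\xi_4)$ if a Möbius map sends these four points to $\infty,0,1,-1$. For distinct points, with $m,s,t$ finite, direct computation gives

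$$H(\infty,m,s,t)\iff 2m=s+t,\qquad H(t,1,s,-s)\iff t=s^2 .$$

We rewrite $\Sigma_\nu$ in terms of the constant points $\infty,0,1,4$ and the following variable points.

- For each unknown, take points $X_a,Y_a,Z_a$ with $H(\infty,0,X_a,Y_a)$ and $H(\infty,1,Y_a,Z_a)$. They are finite. With $x_a:=X_a-2$, we have $Y_a=-2-x_a$ and $Z_a=4+x_a$.
- For $x_a=\kappa$, prescribe $X_a=2+\kappa$.
- For $x_a+x_b=x_c$, take a new point $W$ with $H(\infty,W,X_a,Z_b)$ and $H(\infty,W,X_c,4)$.
- For (1), require $H(Z_b,1,X_a,Y_a)$.

These conditions imply $\Sigma_\nu$, and every small solution satisfies them. For a small solution, the finite points of each quadruple stay within $1/4$ of distinct integers in $[-2,4]$ on $\mathbb T$.

*Construction.* Take $r=2$ and singleton blocks. A *frame* is a triple of consecutive nodes $a,b,c$ with the constraints

$$Q_{ba}=0,\qquad Q_{ca}=Q_{cb}=-\tfrac14 . \tag{7}$$

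Its matrix is $A=(u_a^*\ \ u_b^*)$. The *coordinate* of a later node $k$ in this frame is the ratio $Q_{ka}:Q_{kb}$. By (2), it is the projective point defined by $w_kA$.

List the frames in this order: an opening frame, one frame for each relation $H$, a reference frame, one frame for each point starting with $X_1$, and a closing frame. Put two unconstrained nodes, called *spacers*, before every frame. Each point is represented by the first node of its frame, and its *value* is its coordinate in the reference frame.

Impose the prescribed values. For each relation $H$, require its four points to have coordinates $\infty,0,1,-1$ in its frame. Each of these conditions is a homogeneous linear equation in one pair $Q_{ka},Q_{kb}$.

Let $k$ represent $X_1$, and let $a_0,b_0$ be the first two nodes of the reference frame. For a rational number $\gamma>0$ chosen below, also impose

$$Q_{kb_0}=-1/(5\gamma). \tag{8}$$

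The readout is $(-5\gamma Q_{ka_0}-2)/\delta=(X_1-2)/\delta$.

*Soundness in $\mathcal R$ and $\mathcal S$.* Fix a point of $\mathbb T$. In every frame, (2) and (7) show that $u_a$ and $u_b$ are nonzero, and hence so are $w_a$ and $w_b$. Moreover,

$$w_bu_a^*=0,\qquad w_bu_b^*=u_bR_b^{-1}u_b^*>0,\qquad w_cu_a^*\ne0 .$$

Thus $A$ is invertible, and $w_b,w_c$ are independent. The coordinates of the points are therefore well defined, and those in two frames differ by a Möbius map. So the values satisfy all the relations, and $x_a=X_a-2$ solves $\Sigma_\nu$ everywhere on $\mathbb T$.

In $\mathcal R$ the values are rational functions. In $\mathcal S$, apply Lemma 12 to the nodes $a,b$ of the opening frame and $b,c$ of the closing frame. Every module $Q_{kl}=-(w_kT)(T^{-1}u_l^*)$ between intermediate nodes is rational, and so are the values.

*Realization in $\mathcal C$.* Take a small solution. Represent a finite point $\xi$ by the row $\pi=(\xi,1)$, and $\infty$ by $(1,0)$. Assign a matrix $\hat A$ to each frame as follows.

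- For a finite point, $\hat A^{-1}$ has rows $\pi$ and $(1,0)$.
- For a relation among $\pi_1,\dots,\pi_4$, write $\pi_3=\mu_1\pi_1+\mu_2\pi_2$, and let $\hat A^{-1}$ have rows $\mu_1\pi_1$ and $\mu_2\pi_2$. Then the $\pi_i\hat A$ represent $\infty,0,1,-1$.
- For all other frames, $\hat A=I$.

Within a quadruple, every determinant $\det(\pi_i,\pi_j)$ with $i\ne j$ has modulus between $1/2$ and $7$ on $\mathbb T$. Hence all $\hat A^{\pm1}$ are over $\mathcal F$, and their operator norms on $\mathbb T$ are bounded by an absolute integer constant $N\ge2$. Put $\gamma=1/(2N^2)$, and give the $j$-th frame the matrix $A_j=\gamma^j\hat A_j$. Then

$$5A_1A_1^*\prec I,\qquad 5A_{j+1}A_{j+1}^*\prec2A_jA_j^* . \tag{9}$$

Take $\Phi_h=I$. In a frame with matrix $A$, let $u_a^*,u_b^*$ be its columns and put $u_c=u_a+u_b$. If $R_a=5AA^*$, then (2) gives

$$w_a=\tfrac15(1,0)A^{-1},\qquad w_b=\tfrac15(0,1)A^{-1},\qquad w_c=\tfrac14(1,1)A^{-1}.$$

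Thus (7) holds, and the value of $R$ after the frame is

$$A\begin{pmatrix}3&-1\\-1&3\end{pmatrix}A^*\succeq2AA^*.$$

By (9) and induction, the value of $R$ before each pair of spacers exceeds the value $5AA^*$ required by the next frame. Let the two vectors $u_k^*$ of the spacers be the columns of the spectral factor of the difference. Lemma 9 now gives a core network in $\mathcal R$. The node representing a point has $w_k$ proportional to its row $\pi$, so the coordinate constraints hold. Constraint (8) holds because the frame of $X_1$ directly follows the reference frame.

To obtain causality, divide the nodes into consecutive groups. The reference frame, the frame of $X_1$ and the spacers between them form one group. Every other frame is a group, and so is every other spacer. All modules within a group are constant. For the merged group, this follows because $x_1$ is constant by Lemma 3.

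Choose an all-pass $\theta$ that multiplies all $Q_{kl}$ and $w_k$ into $\mathcal F^+$. Multiply the $u_k$ in the $i$-th group by $\theta^i$. By Remark 10, all modules become causal. Constraints (7) and (8) and the readout lie within groups and are unchanged. Every other constraint is multiplied by a power of $\theta$. ∎

**Remark 15 (Strict causality).** Delay every node of the graph in Theorem 14 by its position in a topological order. This is a bijection on $\mathcal R$, and it makes causal modules strictly causal. The conclusions therefore also hold for strictly causal rational networks. The two candidates become $0$ and a pure delay, and the spectra have a larger, but fixed, moving-average order.

## VI. Identification in networks that need not be causal

In the class $\mathcal R$, both counts of hidden nodes can be lowered by one.

**Theorem 16.** Acyclic graphs with one hidden node are universal for $\mathcal R$.

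*Proof.* Here $\tau=(z+z^{-1})/2$, so $\mathbb R(\tau)$ consists of the real-rational functions with $x=x^*$.

*Construction.* Take $r=1$ and singleton blocks. The nodes are $0,\dots,p$, then three nodes for each of the $q$ quadratic equations, and finally $n-1,n$. Impose $Q_{n0}=-1$, so that $u_0$ has no zeros on $\mathbb T$. For all nodes put $x_l=u_l^*/u_0^*$ and $\rho_l=R_l/(u_0u_0^*)$. By (2),

$$Q_{kl}=-x_k^*x_l/\rho_k\ \ (l<k),\qquad \rho_{k+1}=\rho_k-x_kx_k^*,\qquad Q_{nl}=-x_l\ \ (l<n).$$

Any affine equation in $x_1,\dots,x_{n-1}$ is thus a constraint on row $n$. Impose the linear equations of $\Sigma_\nu$, and use the readout $x_1/\delta$.

Let $k-1,k,k+1$ be the nodes of the $j$-th equation (1), and put $\lambda=\lambda_j=2^{q+2-j}$. Impose $x_k=1+x_a$ and $x_{k+1}=1$, together with

$$(1+3\lambda)Q_{k0}+(1+\lambda)Q_{ka}=-1,\qquad \lambda(3Q_{k+1,0}+Q_{k+1,b})=-1 .$$

Given the preceding identities, the last two constraints are equivalent to

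$$\lambda(1+x_a^*)(3+x_a)=\rho_{k+1}=\lambda(3+x_b). \tag{10}$$

*Soundness.* Since $\rho_{k+1}=\rho_{k+1}^*$, equation (10) gives $x_b=x_b^*$ and $3x_a^*+x_a=3x_a+x_a^*$. Hence $x_a=x_a^*$. All unknowns therefore lie in $\mathbb R(\tau)$, and (10) reduces to (1).

*Realization.* A small solution is real on $\mathbb T$. Equation (10) prescribes $\rho_{k+1}$, and hence also

$$\rho_k=\rho_{k+1}+(1+x_a)^2,\qquad \rho_{k+2}=\rho_{k+1}-1.$$

Since $\lambda_j\ge4$, all three functions take values in $(2\lambda_j,4\lambda_j)$. These intervals are disjoint and decrease with $j$.

Put $u_l=x_l^*$ and $\Phi_h=4\lambda_1+p+1$, so that $\rho_{p+1}\ge4\lambda_1$. For each equation in turn, choose $x_{k-1}$ as the spectral factor of the positive difference between $\rho_{k-1}$ and the prescribed $\rho_k$. Choose $x_{n-1}$ in the same way to obtain $\rho_n=1/2$, and put $x_n=1/2$. Then $Q_{n0}=-1$ and $\rho_n-x_n^2=1/4>0$, so Lemma 9 applies. ∎

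The last case has the same features as the revolving door criterion: feedback is present and every node is measured.

**Theorem 17.** Graphs without hidden nodes are universal for $\mathcal R$.

*Proof.* Take $r=0$ and a single block. By (3), the core networks are given by the well-posed $Q$ for which the rows of $I-Q$ are orthogonal on $\mathbb T$.

*Construction.* The *active* nodes are a node $0$ and three nodes for each quadratic equation. The *passive* nodes are $1,\dots,p$ and eight nodes for each quadratic equation. Fix a small rational number $\eta>0$ and put $x_l=-Q_{0l}/\eta$ for $1\le l\le p$. Impose the linear equations of $\Sigma_\nu$, and use the readout $x_1/\delta$.

For each equation (1), consider row $0$ and its three active rows, restricted to its eight passive columns. Require this submatrix of $I-Q$ to have the form

$$\eta\begin{pmatrix}
x_a&1&0&0&0&0&4+x_a&x_b\\
1&-g_1&g_1&1&0&0&0&0\\
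0&0&1&-g_2&g_2&1&0&0\\
0&0&0&0&1&-g_3&g_3&-1
\end{pmatrix}$$

for some $g_1,g_2,g_3$. Require all remaining off-diagonal entries of the active rows to vanish. Each of these conditions is affine in a single row.

*Soundness.* The active rows are orthogonal exactly when, for each quadratic equation,

$$x_a=g_1^*,\qquad g_1=g_2^*,\qquad g_2=g_3^*,\qquad (4+x_a)g_3^*=x_b .$$

These identities give $g_3^*=x_a$ and then (1).

*Realization.* A small solution determines the $g_i$ and orthogonal active rows, whose off-diagonal entries are bounded by $5\eta$ on $\mathbb T$. Append the standard unit rows of the passive nodes. Apply Gram–Schmidt orthogonalization without normalization, and divide each passive row by its diagonal entry.

These operations leave the active rows unchanged. They are rational in the entries and their conjugates, continuous near the identity matrix, and they fix that matrix. For $\eta$ small enough, depending only on the number of nodes, they therefore give $Q$ over $\mathcal F$ with $\|Q\|<1$ on $\mathbb T$. Such a network is well-posed. ∎

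## VII. Conclusion

No algorithmic extension of the criteria in [1] can decide, for every graph and spectrum, whether a transfer function is identifiable. Even a choice between two known roots is undecidable, and recovering a unique answer admits no computable time bound. For causal and causally well-posed rational networks, the first hidden node marks the change from decidable to undecidable.

The case of acyclic causal networks with exactly one hidden node remains open. The graphs constructed here are large and dense, and their spectra satisfy exact identities. The results do not address generic identifiability or approximate recovery.

## References

[1] D. Materassi and M. V. Salapaka, "Signal selection for estimation and identification in networks of dynamic systems: a graphical model approach," arXiv:1905.12132, 2019.

[2] D. Hayden, Y. Yuan, and J. Gonçalves, "Network identifiability from intrinsic noise," *IEEE Trans. Automat. Control*, vol. 62, 2017.

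[3] H. Weerts, P. Van den Hof, and A. Dankers, "Identifiability of linear dynamic networks," *Automatica*, vol. 89, 2018.

[4] S. Shi, X. Cheng, and P. Van den Hof, "Single module identifiability in linear dynamic networks with partial excitation and measurement," arXiv:2012.11414, 2020.

[5] S. Jahandari and D. Materassi, "Sufficient and necessary graphical conditions for MISO identification in networks with observational data," *IEEE Trans. Automat. Control*, vol. 67, 2022.

[6] A. Hansson, J. V. Galvão da Mata, and M. S. Andersen, "Informativity and identifiability for identification of networks of dynamical systems," arXiv:2602.20107, 2026.

[7] J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz, "On the complexity of identification in linear structural causal models," arXiv:2407.12528, 2024.

[8] V. Blondel and M. Gevers, "Simultaneous stabilizability of three linear systems is rationally undecidable," *Math. Control Signals Systems*, vol. 6, pp. 135–145, 1993.

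[9] J. Denef, "The Diophantine problem for polynomial rings and fields of rational functions," *Trans. Amer. Math. Soc.*, vol. 242, pp. 391–399, 1978.

[10] M. Davis, "Hilbert's tenth problem is unsolvable," *Amer. Math. Monthly*, vol. 80, pp. 233–269, 1973.

[11] M. Abrahamsen, A. Adamaszek, and T. Miltzow, "The art gallery problem is ∃ℝ-complete," in *Proc. STOC*, 2018, pp. 65–73.

[12] I. Gohberg and M. Krein, "Systems of integral equations on a half line with kernels depending on the difference of arguments," *Amer. Math. Soc. Transl. (2)*, vol. 14, 1960.

[13] T. Kailath, A. Sayed, and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

[14] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[15] H. Rogers, *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[16] J. Silverman, *The Arithmetic of Elliptic Curves*, 2nd ed. Springer, 2009.

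## Appendix

### Proof of Lemma 3

Call a subset of $\mathbb R(\tau)^k$ *Diophantine* if it is a projection of the common zero set of finitely many polynomials over $\mathbb Z[\tau]$.

*The integers are Diophantine.* This step is Denef's argument [9], included in the form needed here.

An element $c$ is constant exactly when $c^3+d^3=1$ for some $d$, because a curve of genus one has no nonconstant rational parametrization.

An element $g$ vanishes at $\tau=0$ exactly when

$$\tau+(c\tau-1)g^2=\tau(a^2+b^2)$$

for some constant $c$ and some $a,b\in\mathbb R(\tau)$. Indeed, a real rational function is a sum of two squares exactly when it is nonnegative on the real line. If $g(0)=0$, then $1+(c-1/\tau)g^2$ is nonnegative for large $c$. Otherwise it is negative for small $\tau>0$, whatever $c$ is.

Put $f(\tau)=\tau^3+\tau^2+\tau$. Let $\Omega$ be the set of constants $m$ for which there are $X,Y\in\mathbb R(\tau)$ with

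$$f(\tau)Y^2=f(X),\qquad X(0)=0,\qquad Y(0)=m .$$

By the preceding observations, $\Omega$ is Diophantine. Constant $X$ gives precisely $m=0$.

Suppose that $X$ is nonconstant. Then $(\tau,\sigma)\mapsto(X(\tau),\sigma Y(\tau))$ maps the elliptic curve $\sigma^2=f(\tau)$ to itself. This curve has the non-integral $j$-invariant $2048/3$, so it has no complex multiplication. The map is therefore multiplication by an integer $k$ followed by a translation, and it multiplies the invariant differential $d\tau/\sigma$ by $k$ [16]. Thus $X'=kY$. Dividing $f(\tau)Y^2=f(X)$ by $\tau$ and evaluating at zero gives $m^2=X'(0)=km$. Hence $m\in\{0,k\}$.

Conversely, multiplication by an odd $k$ has the above form, with $X,Y\in\mathbb Q(\tau)$, and fixes the 2-torsion point $(0,0)$. It is unramified and $\sigma$ is a local parameter there, so $Y(0)$ is finite and nonzero. Hence $Y(0)=k$. Therefore $\Omega$ consists of integers and contains zero and all odd integers. It follows that $\mathbb Z=\Omega+\Omega$ is Diophantine.

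*Homogenization.* By the Davis–Putnam–Robinson–Matiyasevich theorem [10], every r.e. set of integer tuples is a projection of the integer zero set of an integer polynomial. Apply this to $\{(\beta,\nu):\beta\in\{0,1\},\ \nu\in S_\beta\}$, use the previous step, and treat $\tau$ as one more unknown.

We obtain finitely many $P_i\in\mathbb Z[\xi_1,\dots,\xi_s]$ with the following property. Among their common zeros in $\mathbb R(\tau)^s$ with $\xi_2=\tau$ and $\xi_3=\nu$, the values of $\xi_1$ are exactly the $\beta\in\{0,1\}$ with $\nu\in S_\beta$.

Let $\hat P_i(\zeta_0,\dots,\zeta_s)$ be homogenizations of positive degree. For a rational number $0<\delta\le1/8$, consider the unknowns $x_1,d,t,g,a,b,\zeta_0,\dots,\zeta_s$ and the equations

$$d=\delta,\qquad t=\delta\tau,\qquad g=\delta/\nu, \tag{11}$$

$$\begin{gathered}
d\zeta_1=x_1\zeta_0,\qquad d\zeta_2=t\zeta_0,\qquad g\zeta_3=d\zeta_0,\\
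\hat P_i(\zeta)=0,\qquad a^2-a+t=b\zeta_0 .
\end{gathered} \tag{12}$$

Since $1-4\delta\tau$ is not a square in $\mathbb R(\tau)$, the last equation forces $\zeta_0\ne0$. Setting $\xi_i=\zeta_i/\zeta_0$ proves assertion 1 for this system.

*Making the solutions small.* Suppose that $\nu\in S_\beta$, and take a corresponding zero $\xi$. Clear denominators and scale. This gives polynomials $\zeta_i$, with $\zeta_0\neq0$, that are bounded by $\delta$ on $|\tau|\le1$.

It remains to choose $a$ and $b$. The function

$$\varphi(\tau)=\tfrac12\big(1-\sqrt{1-4\delta\tau}\big)$$

is analytic on $|\tau|<2$, satisfies $\varphi^2-\varphi+\delta\tau=0$, and is bounded by $2\delta$ on $|\tau|\le1$. Hermite interpolation at the zeros of $\zeta_0$ in $|\tau|<2$ gives a real polynomial $a_0$ such that $\psi=(\varphi-a_0)/\zeta_0$ is analytic there. Let $\psi_m$ be the $m$-th Taylor polynomial of $\psi$, and put

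$$a=a_0+\zeta_0\psi_m,\qquad b=\frac{a^2-a+\delta\tau}{\zeta_0}=(\psi_m-\psi)(a+\varphi-1).$$

Both functions are rational. As $m\to\infty$, we have $a\to\varphi$ and $b\to0$ uniformly on $|\tau|\le1$. So (11) and (12) have a solution with $x_1=\delta\beta$ in which every unknown is bounded by $3\delta$ on that disc.

*Reduction to elementary equations.* The equations (12) have integer coefficients and no constant terms, and they do not involve $\delta$ or $\nu$. Write each as an equality between two sums of monomials. Introduce a new unknown for every partial product and partial sum.

A zero unknown is defined by $x+x=x$, and equality is expressed by adding it. Equation (1) says that $x_b=\chi(x_a)$, where $\chi(x)=4x+x^2$. Products are eliminated by the identity

$$\chi(x+x')=\chi(x)+\chi(x')+xx'+xx',$$

again naming all intermediate values. Finally, add an unknown equal to $\chi(x)$ for every unknown $x$ introduced so far.

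Together with (11), this is an elementary system whose solutions correspond bijectively to those of (11) and (12). Every new unknown is a polynomial in the original ones, without constant term and independent of $\delta$ and $\nu$. For one sufficiently small $\delta$, the solutions constructed above are therefore small for all $\nu$. ∎
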